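# SEQUENTIAL STOCHASTIC ASSIGNMENT WITH POSTPONEMENT: GENERAL THRESHOLDS, HARDNESS, AND AN APPROXIMATION SCHEME

Claude

*Autonomous unpublished manuscript*

In the sequential stochastic assignment problem with postponement, a job may wait in a queue while its reward is discounted. Feng and Hartman proved that a threshold policy is optimal for identical resources, i.i.d. job values, and Poisson arrivals. They left resources of different qualities unresolved. We first extend their threshold and separability results to any exogenous joint law of values, discount factors, and arrivals of further identical resources, given finite means and finitely many decision epochs. We then show that, with different qualities, computing the optimal profit of a given state is NP-hard in their original model. For independent values that need not be identically distributed, it is PSPACE-hard, and there is no fully polynomial approximation scheme unless P = NP. Finally, for independent, finitely supported values, deterministic discounting, and a fixed stock of resources, we compute a policy earning a fraction $1-\varepsilon$ of the optimum in time $2^{O(\varepsilon^{-3}\log^2(1/\varepsilon))}$ times a fixed polynomial in the input size.

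## 1. INTRODUCTION AND MOTIVATION

In the sequential stochastic assignment problem (SSAP), $N$ jobs with random values are offered one at a time to the owner of $M$ resources. Giving a job of value $x$ to a resource of quality $p$ earns $px$, suitably discounted, and uses up both. The classical model requires a decision on arrival. Feng and Hartman [7] allow the job to wait, so that the owner can trade the loss from discounting against information about later jobs.

Their main result, Theorem 4.2 of [7], concerns identical resources, i.i.d. values, Poisson arrivals, and exponential discounting. The optimal profit is then a sum of functions of the individual queued values. The best queued job is accepted when it reaches a threshold that does not depend on the rest of the queue. For heterogeneous resources they give heuristics, and they name this case and the arrival of new resources as directions for further work.

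This paper makes three contributions:

1. For identical resources and finitely many decision epochs, we prove separability and the threshold property without independence or stationarity, and with random arrivals of resources (Theorem 4.1).
2. For heterogeneous resources, we prove that evaluating a given state is NP-hard in the model of [7]. If the independent values may have different distributions, the problem is PSPACE-hard and, unless P = NP, has no fully polynomial approximation scheme (Theorem 5.1).
3. For a fixed stock of heterogeneous resources, deterministic discounting, and independent, finitely supported values, we give an efficient polynomial-time approximation scheme (Theorem 5.2). It covers the model of [7] with a finitely supported distribution. The number of jobs it ever postpones is bounded in terms of the accuracy alone.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 treat homogeneous and heterogeneous resources, respectively. The supporting lemmas of Section 5 are proved in the appendices.

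## 2. LITERATURE REVIEW

Derman, Lieberman, & Ross [6] solve the SSAP without postponement by thresholds that do not depend on the resource qualities. Albright [2] adds random arrival times and discounting, Kennedy [13] allows dependent values, and Righter [15] studies a random environment.

Feng and Hartman [7,8] study postponement in the SSAP and in a knapsack problem with items of equal size. Board and Skrzypacz [5] obtain queue-independent cutoffs for selling identical units to waiting buyers, whose rate of entry may vary over time. Gershkov, Moldovanu, & Strack [10] treat Markovian arrivals and learning about demand. These results, together with the rationing levels of Topkis [17], are the closest precedents for Theorem 4.1. The form of the policy is known from that work. Our theorem adds an unrestricted joint law of values, discounting, and supply. Kang, Shanthikumar, & Altinkemer [12] derive structural properties for a different postponement model with heterogeneous servers. Benomar, Baudry, & Perchet [4] compare a single selection with decaying recall against a clairvoyant benchmark.

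Papadimitriou, Pollner, Saberi, & Wajc [14] prove PSPACE-hardness for online stochastic matching with general weights. With the product weights $px$, immediate assignment is easy, so the hardness here must come from postponement. Our scheme solves a small part of the problem exactly and relies on concentration for the rest, an idea used by Anari, Niazadeh, Saberi, & Shameli [3] for immediate selection. It also uses the prophet inequality of Alaei [1] and a shifting argument in the manner of Hochbaum and Maass [11]. We know of no earlier hardness result or approximation scheme for the heterogeneous problem of [7].

## 3. ASSUMPTIONS AND MODEL DEFINITIONS

We make the following assumptions.

1. Decisions are made at epochs $t=0,\dots,N$. An initial queue and a stock of resources are given.
2. At each epoch $t\ge1$ a signal is observed. The history of signals determines a job value $X_t\ge0$, a number $R_t$ of new resources, and a discount factor $\theta_t\in[0,1]$.
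3. The signals are generated by arbitrary history-dependent probability kernels that decisions do not affect. Write $E_t$ for expectation given the history at $t$. We require $E_t\sum_{s>t}X_s<\infty$.
4. After the signal, any number of queued jobs, including the new one, may be assigned irrevocably. An assignment earns $\rho_tpx$, where $\rho_t=\theta_1\cdots\theta_t$.

A zero value represents the absence of a job, and epochs with $\theta_t=1$ represent batches.

### 3.1. Independent Instances

An *independent instance* has no resource arrivals, deterministic $\theta_t>0$, and independent values with finite supports. All data are rational and explicitly listed.

In [7], jobs arrive at rate $\lambda$ and rewards are discounted at rate $\gamma$. By Eq. (2) of that paper, this is equivalent to the constant factor $\theta_t=\lambda/(\lambda+\gamma)$. We call the case of i.i.d. values in $[0,1]$, no resource arrivals, and constant $\theta\in(0,1)$ the *Feng–Hartman model*.

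### 3.2. Assignment Without Postponement

Consider independent, integrable, real-valued jobs that must be assigned on arrival to equally many resources, without discounting. Let $Y$ be the job that is followed by $r$ others. With $a_{0,r}=\infty$ and $a_{r+1,r}=-\infty$, define

$$a_{j,r+1}=E\,\operatorname{median}(a_{j,r},Y,a_{j-1,r}),\qquad 1\le j\le r+1. \tag{1}$$

Resources are ranked from best to worst. The following facts are known.

**LEMMA 3.1:**

*(a) [6,13] With $r$ jobs to come and qualities $v_1\ge\dots\ge v_r$, the optimal profit is $\sum_ja_{j,r}v_j$. It is optimal to give a job of value $y$, followed by $r$ others, the resource of rank $j$ when $a_{j,r}\le y\le a_{j-1,r}$.*

*(b) [1] Suppose the $r$ values are nonnegative, and let $S_k$ be the expected sum of the $k$ largest (of all of them if $k>r$). Then*
$$\sum_{j\le\min(k,r)}a_{j,r}\ge\big(1-1/\sqrt{k+3}\,\big)S_k.$$

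Part (b) is Alaei's inequality for $k$ choices, since by (a) its left side is the optimal profit from $k$ immediate selections. Part (a) follows by induction: using rank $j$ instead of rank $j+1$ gains $(v_j-v_{j+1})(y-a_{j,r})$. The same expression gives a stability property.

**(S)** Suppose the qualities differ pairwise by at least 1, and a terminal bonus taking finitely many values in $[0,d)$ is added to the profit. Then an optimal policy uses a rank at most $j$ if $y\ge a_{j,r}+d$, and a rank greater than $j$ if $y\le a_{j,r}-d$.

Indeed, a violation loses at least $d$ in the problem without the bonus.

## 4. HOMOGENEOUS RESOURCES

Let all qualities equal 1. Write the queue as $\mathbf x=(x_1\ge x_2\ge\cdots)$, padded with zeros. Accepting a zero merely discards a resource, so permitting it does not change the optimum. Let $V_t(m,\mathbf x)$ be the optimal profit with $m$ resources, discounted to epoch $t$. Dependence on the history of signals is suppressed.

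### 4.1. The Optimal Policy

We define the thresholds by backward recursion. Put $\sigma_{k,N}=0$ and $b_{m,N}=0$. For $t<N$, abbreviate $(X,R,\theta)=(X_{t+1},R_{t+1},\theta_{t+1})$. For $k\in\mathbb Z$, $m\ge0$, and $u\ge0$, let

$$\begin{aligned}
\sigma_{k,t}(u)&=E_t\big[\theta\,s_{k+R-\mathbf 1\{X>u\},\,t+1}(u)\big],\\
b_{m,t}&=E_t\Big[\theta\Big(b_{m+R,t+1}+\int_0^Xs_{m+R,t+1}(u)\,du\Big)\Big].
\end{aligned}\tag{2}$$

For $t\le N$ and $k\ge1$, let

$$h_{k,t}(x)=b_{k,t}-b_{k-1,t}+\int_0^x\sigma_{k,t}(u)\,du,\qquad g_{k,t}(x)=\max\{h_{k,t}(x),x\},$$

and $z_{k,t}=\inf\{x\ge0:h_{k,t}(x)\le x\}$, which may be infinite. Put $z_{k,t}=\infty$ for $k\le0$. Finally, let $s_{k,t}(u)=\sigma_{k,t}(u)$ for $u<z_{k,t}$, and $s_{k,t}(u)=1$ otherwise. None of these quantities depends on which jobs remain in the queue.

**THEOREM 4.1:** *Under Assumptions 1–4 with identical resources, the following hold at every epoch and history.*

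*(a) For all $k$, $0\le s_{k,t}\le s_{k+1,t}\le1$. For $k\ge1$, we have $g_{k+1,t}\le g_{k,t}$, $z_{k+1,t}\le z_{k,t}$, and*
$$g_{k,t}(x)=b_{k,t}-b_{k-1,t}+\int_0^xs_{k,t}(u)\,du.$$

*(b) The optimal profit is separable:*
$$V_t(m,\mathbf x)=b_{m,t}+\sum_{i\ge1}\int_0^{x_i}s_{m-i+1,t}(u)\,du.$$

*(c) With $m\ge1$ resources, it is optimal to accept the best queued job if and only if its value is at least $z_{m,t}$, and to repeat this test after each acceptance.*

**PROOF:** At $t=N$, we have $z_{k,N}=0$ and $s_{k,N}=1$ for $k\ge1$, and $s_{k,N}=0$ for $k\le0$. All statements are then immediate. Assume them at $t+1$. The expectations below are finite because (2) gives $0\le b_{m,t}\le E_t\sum_{s>t}X_s$.

*Induction step for (a).* By (2), $0\le\sigma_{k,t}\le\sigma_{k+1,t}\le1$. Substituting (2) into the definition of $h$, and treating $x<X$ and $x\ge X$ separately, gives

$$h_{k,t}(x)=E_t\Big[\theta\Big(g_{k+R,t+1}(x\vee X)-\int_x^{x\vee X}s_{k+R-1,t+1}(u)\,du\Big)\Big].\tag{3}$$

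The first term inside is nonincreasing in $k$, and the integral is nondecreasing in $k$. Hence $h_{k,t}$, $g_{k,t}$, and $z_{k,t}$ are nonincreasing in $k$, and $s_{k,t}$ is nondecreasing in $k$.

Since $g_{k+R,t+1}(X)\ge X$ and $s\le1$, (3) also gives $h_{k,t}(0)\ge0$. The function $x-h_{k,t}(x)$ is continuous and nondecreasing. Thus $g_{k,t}$ equals $h_{k,t}$ up to $z_{k,t}$ and equals $x$ afterwards, which proves the integral formula.

*Induction step for (b) and (c).* Let $n(u)$ count the queued values exceeding $u$, and put $I=\mathbf 1\{X>u\}$. If nothing is accepted now, the profit at the next epoch is

$$b_{m+R,t+1}+\int_0^\infty\Big[I\,s_{m+R,t+1}(u)+\sum_{k=m-n(u)+1}^ms_{k+R-I,t+1}(u)\Big]du.$$

The value of postponing is therefore

$$V_t^{\rm POST}(m,\mathbf x)=b_{m,t}+\int_0^\infty\sum_{k=m-n(u)+1}^m\sigma_{k,t}(u)\,du.\tag{4}$$

Suppose instead that $j$ jobs are accepted, of which $l(u)$ exceed $u$. By (4), the profit is

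$$b_{m-j,t}+\int_0^\infty\Big[l(u)+\sum_{k=m-j-n(u)+l(u)+1}^{m-j}\sigma_{k,t}(u)\Big]du.$$

As $\sigma\le1$, the integrand is nondecreasing in $l(u)$. So the $j$ largest jobs are the best choice, and they yield

$$V_t^{\rm POST}(m,\mathbf x)+\sum_{i=1}^j\big[x_i-h_{m-i+1,t}(x_i)\big].$$

The expression $x-h_{k,t}(x)$ is nondecreasing in both $x$ and $k$, so the summands are nonincreasing in $i$. It is therefore optimal to include exactly the nonnegative ones, which is (c). Adding their positive parts to (4), and using $g_{k,t}(x)-h_{k,t}(x)=\int_0^x(s_{k,t}-\sigma_{k,t})$, gives (b). ■

*Remark 1:* Without resource arrivals, $b_{0,t}=0$ and $s_{k,t}=0$ for $k\le0$. Then (b) becomes $V_t=\sum_{i\le m}g_{m-i+1,t}(x_i)$, as in Theorem 4.2 of [7]. Parts (d) and (g) of that theorem compare different epochs of a stationary model, and we do not assert them in general.

*Remark 2:* Suppose the signals form a Markov chain on an explicitly listed finite set, and each signal determines $(X_t,R_t,\theta_t)$. To follow (c), one tests $h_{m,t}(x_1)\le x_1$. The recursion then needs the integrals $\int_0^xs_{k,t}$ only at possible job values $x$. It therefore runs in time polynomial in the size of the chain and in the numbers of jobs and resources.

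### 4.2. Numerical Example

Suppose one resource is on hand and one epoch remains, with $\theta=0.9$ and $X$ uniform on $[0,1]$. By (3), $h_1(x)=0.9\big(x+E[(X-x)^+;R=0]\big)$. Without new resources, the threshold is about $0.627$. If a resource arrives with probability $1/2$, independently of $X$, it is about $0.519$. If the resource arrives exactly when $X>1/2$, it is about $0.260$.

## 5. HETEROGENEOUS RESOURCES

For independent instances, heterogeneity without postponement is solved in polynomial time by Lemma 3.1. So is postponement without heterogeneity, by Remark 2. Section 5.1 shows that the combination is hard, and Section 5.2 shows that it can be approximated to any fixed accuracy.

### 5.1. Hardness

**THEOREM 5.1:**

*(a) In the Feng–Hartman model with heterogeneous resources, finite support, and rational data, computing the optimal profit of a given state is NP-hard.*

*(b) For independent instances, computing the optimal profit is PSPACE-hard. Unless P = NP, it cannot be approximated within a factor $1\pm\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Both claims hold with values in $[0,1]$, a constant $\theta<1$, and an empty initial queue.*

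We work with *holding-cost instances*. These have equally many jobs and resources, and the jobs are independent with finite supports. Every job must be assigned by the last arrival epoch. A job of value $y$ on a resource of quality $v$ earns $vy$, without discounting. The period after epoch $t$ has a positive integer length $\tau_t$, and each job held through it costs $c\tau_t$, where $c>0$.

**LEMMA 5.1:** *Let a holding-cost instance have $M$ resources, values and qualities in $[-B,B]$ with $B\ge1$, total length $T$, and optimal profit $W$. For $P>B+c$, use qualities $P+v$, values $(P+y)/(2P)$, and the discount factor $\theta=1-c/P^2$, and insert $\tau_t-1$ zero jobs after epoch $t$. The optimal discounted profit $V$ satisfies*
$$|2PV-W_0-W|\le M(3cTB+2c^2T^2)/P,$$
*where $W_0$ is computable in polynomial time.*

**PROOF:** See Appendix A. ■

In a *cut game*, bits $\xi_1,\dots,\xi_n$, with $n\ge3$, are set in order. Each is set either by the player, who sees the earlier bits, or by a fair coin. The payoff is

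$$Q(\xi)=\sum_{i<j}w_{ij}|\xi_i-\xi_j|+\sum_i\alpha_i\xi_i .$$

The coefficients are integers, and the $w_{ij}$ are nonnegative and not all zero. Let $Q^*$ be the optimal expected payoff. We also write $e$ for a pair $ij$.

To encode the game, take positive multiples of 3, $u_1>\dots>u_n$, whose differences $L_{ij}=u_i-u_j$ are distinct. The resources have qualities $u_i$ and $u_i+1$ for $1\le i\le n$. Put $G=u_1+1$.

A *tail* is a sequence of $n$ independent jobs with holding costs, together with numbers $d,\eta>0$, weights $\omega_e\ge0$, and a probability distribution $(f_{ij})$ on pairs, that satisfies the two conditions below. Here $a_i=a_{i,n}$ comes from (1), and $\Omega=\sum_e\omega_e$.

**(T1)** For any $n$ of the resources, $v_1>\dots>v_n$, the optimal profit from an empty queue is
$$\sum_ia_iv_i+\sum_{i<j}f_{ij}\,\psi(v_i-v_j),\qquad\text{where }\ \psi(l)=\sum_e\omega_e(l-L_e)^+.$$

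**(T2)** $f_e\omega_e=2\eta w_e$ for all $e$, $\ a_i-a_{i+1}\ge4d$ for $i<n$, and $\Omega\,(G+\max_i|\alpha_i|)<d$.

The function $\psi$ will be the value of the option to hold the next-to-last job. By (T2), $0\le\psi<d$ on $[0,G]$.

**LEMMA 5.2:** *Given a tail, one can compute in polynomial time $n$ independent "choice jobs" with the following properties. Job $i$ takes values in $[a_i-d,a_i+d]$ and is deterministic if the player sets $\xi_i$. If these jobs precede the tail and are assigned on arrival, the optimal profit is $\eta Q^*$ plus a constant computable in polynomial time. If $Q$ does not depend on $\xi_1$, this remains true with job 1 and resource $u_1+1$ deleted.*

**PROOF:** See Appendix B. ■

**LEMMA 5.3:** *For every cut game, one can compute in polynomial time a tail with $c=1$, $d=1/(6n)$, $G\le10n^3$, values in $[-3/2,3/2]$, and period lengths at most $9nG$. Moreover, $1/\eta$ is polynomially bounded in $n$ and the absolute values of the coefficients.*

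**PROOF:** See Appendix C. ■

**LEMMA 5.4:** *Suppose the player sets all bits, $\alpha=0$, and $w$ is the edge indicator of a graph. Suppose also that vertex 1 is isolated and that a proper coloring $\chi_1\ge\dots\ge\chi_n$ with colors $0,1,2$ is given. Then one can compute in polynomial time a tail with i.i.d. jobs and periods of length 1. If choice jobs $2,\dots,n$ form the initial queue and resource $u_1+1$ is deleted, every optimal policy assigns all of these jobs at epoch 0.*

**PROOF:** See Appendix D. ■

**PROOF OF THEOREM 5.1:** (a) Unweighted maximum cut is NP-hard [9]. Subdividing every edge twice raises the maximum cut by twice the number of edges. It also gives a proper 3-coloring, by original vertices, first subdivision vertices, and second subdivision vertices. Add an isolated vertex and number the vertices as Lemma 5.4 requires.

The choice jobs are deterministic, so assigning them together at epoch 0 is equivalent to assigning them successively on arrival. By Lemma 5.2, $W$ is a known constant plus $\eta$ times the maximum cut. Apply Lemma 5.1 with an error below $\eta/4$. This needs only polynomially many bits in $P$. No zero jobs are inserted, so the result is a state of the Feng–Hartman model, and its optimal profit determines the maximum cut.

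(b) Use Lemma 5.3, and put a period of length $9nG$ after each choice job. The total assignment reward lies in $[-4nG,4nG]$, so no job is held through such a period. Lemma 5.2 therefore applies.

For unweighted maximum cut, $1/\eta$ is polynomially bounded, so a polynomially bounded $P$ makes the error in Lemma 5.1 less than $\eta/4$. Since $2PV\le4MP^2$, a relative error of $\eta/(16MP^2)$ in $V$ still determines the cut. This proves the claim about approximation.

For PSPACE-hardness, start from a quantified 3-CNF formula [16]. The player sets the existential variables, and coins set the universal ones. For clause $k$, append two player bits $s_k,s_k'$ and form the expression
$$(\text{sum of its three literals})+s_k+s_k'-3\in[-3,2].$$
It can be made zero exactly when the clause is satisfied. The sum of these expressions with weights $10^k$ vanishes exactly when all of them do.

After complementing the bits with negative coefficients, this sum has the form $\sum_iA_i\xi_i-A_0$ with $A_i\ge0$ for $i\ge1$. Since $2\xi_i\xi_j=\xi_i+\xi_j-|\xi_i-\xi_j|$, the payoff
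$$Q=A_0^2-\Big(\sum_iA_i\xi_i-A_0\Big)^2$$
defines a cut game with $w_{ij}=A_iA_j$. If the formula is true, $Q^*=A_0^2$. Otherwise $Q^*\le A_0^2-2^{-n}$. Apply Lemma 5.1 with an error below $\eta2^{-n-2}$. ■

### 5.2. An Approximation Scheme

**THEOREM 5.2:** *For every independent instance and $0<\varepsilon\le1/10$, one can compute a policy earning at least $1-\varepsilon$ times the optimal profit, and an estimate of that profit within the same factor. The running time is $2^{O(\varepsilon^{-3}\log^2(1/\varepsilon))}$ times a fixed polynomial in the input size. On every sample path, the policy postpones at most $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ jobs.*

We may take $1/\varepsilon$ to be an integer. Treat the initial queue as deterministic jobs that arrive first, with $\rho_t=1$. Round every positive value, quality, and $\rho_t$ down to an integer power of $1+\varepsilon$. This reduces the optimum by a factor of at most $(1+\varepsilon)^3$. Here and below we use a consequence of independence: extra information about past values serves only as a randomization, and so does not raise an optimal profit.

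Let $V$ be the rounded optimum, which we may assume is positive. Order the qualities as $p_1\ge p_2\ge\cdots$, padded with zeros, and put $\Delta_k=p_k-p_{k+1}$. Let $Y_t=\rho_tX_t$, let $S_k$ be the expected sum of the $k$ largest $Y_t$, and put $\mu=S_1$. A clairvoyant earns at most $U=\sum_k\Delta_kS_k$. Together with Lemma 3.1 applied to the $Y_t$, this gives

$$V\le U\le2V,\qquad p_1\mu\le U.\tag{5}$$

Fix an integer $K\ge\varepsilon^{-3}$, and put

$$C=1+\lceil\log_{1+\varepsilon}(K/\varepsilon^2)\rceil,\qquad H=18CK,\qquad K^+=H/\varepsilon.$$

Note that $C\le K$. Call job $t$ *large* if $Y_t>\mu/\varepsilon$, *small* if $Y_t<\varepsilon\mu/K$, and *medium* otherwise. The $Y_t$ of medium jobs take at most $C$ values, which we call *levels*.

For a level $y$, let $t_y$ be the largest $t$ with $\sum_{s\ge t}\Pr(Y_s=y)\ge2K$, or 1 if there is no such $t$. *Mark* job $t$ if it is large, or if it has level $y$ and $t\ge t_y$. Thus the marked medium jobs are the late arrivals of each level.

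Let $V^{\rm mk}$ be the optimal profit when only marked jobs may be assigned. Let $Y_t'=Y_t$ for unmarked jobs and $Y'_t=0$ for marked ones, and define $S_k'$ from the $Y_t'$.

**LEMMA 5.5:** $\;V\le V^{\rm mk}+\sum_{k>K}\Delta_kS_k'+2\varepsilon U$.

**PROOF:** See Appendix E. ■

**LEMMA 5.6:** *In time $2^{O(\varepsilon^{-1}\log^2H)}$ times a fixed polynomial, one can compute a policy and its profit $V^{\rm core}\ge V^{\rm mk}-5\varepsilon U$. The policy admits at most $H$ jobs, all marked, and uses only resources $1,\dots,H$.*

**PROOF:** See Appendix F. ■

**PROOF OF THEOREM 5.2:** Handle marked jobs by Lemma 5.6. Apply the immediate policy of Lemma 3.1 to the independent values $Y_t'$ and the resources $H+1,\dots,H+N$. Call its profit $J$. The two policies use disjoint jobs and resources, so their profits add.

For $k>K^+$, we have $S'_{k-H}\ge(1-H/k)S_k'\ge(1-\varepsilon)S'_k$ and $k-H\ge\varepsilon^{-2}$. Lemma 3.1(b) therefore gives
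$$J\ge(1-2\varepsilon)\sum_{k>K^+}\Delta_kS_k'.$$
Combining this with Lemmas 5.5 and 5.6,

$$V\le V^{\rm core}+J+9\varepsilon U+\sum_{K<k\le K^+}\Delta_kS_k.\tag{6}$$

Try $K=K_0,\dots,K_{1/\varepsilon-1}$, where $K_0=\varepsilon^{-3}$ and $K_{i+1}=K_i^+$, and keep the best resulting policy. The intervals $(K_i,K_{i+1}]$ are disjoint, so for one of them the last sum in (6) is at most $\varepsilon U$. By (5), the chosen policy earns at least $(1-20\varepsilon)V$. After allowing for rounding, its computed profit is between $1-23\varepsilon$ and 1 times the original optimum.

Finally, $K^+=O(\varepsilon^{-2}K\log K)$. By induction, $\log K_i=O((i+1)\log(1/\varepsilon))$ for $i\le1/\varepsilon$. Hence $\log H=O(\varepsilon^{-1}\log(1/\varepsilon))$. Replacing $\varepsilon$ by $\varepsilon/23$ completes the proof. ■

## 6. CONCLUSIONS

With identical resources, the threshold structure found by Feng and Hartman survives dependent values, random discounting, and random supply. With heterogeneous resources, no polynomial-time recursion for the optimal profit exists even in their model, unless P = NP.

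For independent instances, Theorems 5.1 and 5.2 determine which kind of approximation scheme is possible. One exists with a polynomial whose degree does not depend on $\varepsilon$, and a fully polynomial one does not exist unless P = NP. Our constants are too large for direct practical use. We have not decided whether the i.i.d. case has a fully polynomial scheme, or whether Theorem 5.2 extends to dependent values.

## APPENDIX A: PROOF OF LEMMA 5.1

In the discounted instance, nothing is gained by assigning an inserted zero job. Inserted epochs reveal no information, so an assignment made at one of them can be moved to the preceding original epoch. All other rewards are positive, so we may assume that every original job is eventually assigned. The remaining policies correspond exactly to those of the holding-cost instance.

For $s\le T$, we have $0\le\theta^s-(1-cs/P^2)\le c^2T^2/(2P^4)$. Hence

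$$\big|\theta^s(P+v)(P+y)-\big(P^2+P(v+y)+vy-cs\big)\big|\le(3cTB+2c^2T^2)/P.$$

Sum over the $M$ assignments, and write each assignment time $s$ as an arrival time plus a holding time. The expected contributions of $P^2$, $P(v+y)$, and the arrival times do not depend on the policy. They form $W_0$. What remains is the holding-cost profit. ■

## APPENDIX B: PROOF OF LEMMA 5.2

If $e\ne ij$, then $|L_{ij}-L_e|\ge3$, so $(L_{ij}-L_e+\xi_i-\xi_j)^+$ is affine in the bits. If $e=ij$, it equals $(|\xi_i-\xi_j|+\xi_i-\xi_j)/2$. By (T2),

$$\sum_{i<j}f_{ij}\psi(L_{ij}+\xi_i-\xi_j)=\eta\sum_{i<j}w_{ij}|\xi_i-\xi_j|+\ell_0+\sum_i\ell_i\xi_i,\tag{7}$$

with computable coefficients satisfying $|\ell_i|\le\Omega$ for $i\ge1$. Put $\beta_i=\eta\alpha_i-\ell_i$. Since some $w_e\ge1$, we have $\eta\le\Omega$, and so $|\beta_i|<d$.

For a player bit, give choice job $i$ the value $y_i=a_i-\beta_i$. For a coin bit, let $y_i=a_i\pm d$ with equal probabilities.

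Consider the thresholds (1) for all the jobs after choice job $i$. We claim that the first $i$ are $a_1,\dots,a_i$, and that the next, if $i<n$, is at most $a_{i+1}+d$. This is clear for $i=n$. Inserting job $i+1$, whose value is less than $a_i$, leaves the first $i$ thresholds unchanged and makes the next one $E\max(a_{i+1},y_{i+1})$. The claim follows by downward induction.

By (T1), the problem is one of immediate assignment with a terminal bonus in $[0,d)$. By (S), job $i$ takes rank $i$ or $i+1$. Inductively, these ranks belong to the resources $u_i+1$ and $u_i$. Write $u_i+\xi_i$ for the one that remains. For a coin bit, (S) forces $\xi_i=1$ when $y_i=a_i-d$, and $\xi_i=0$ otherwise. For a player bit, both choices are available.

The remaining policies are thus the strategies of the cut game. Given $\xi$, the profit is
$$\sum_iy_i(u_i+1-\xi_i)+\sum_ia_i(u_i+\xi_i)$$
plus (7). The linear coefficient of a player bit is $\beta_i+\ell_i=\eta\alpha_i$. Terms involving only one coin bit have known expectations. The expected profit is therefore $\eta EQ(\xi)$ plus a computable constant.

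Deleting job 1 and resource $u_1+1$ fixes $\xi_1=0$ and changes nothing else in the argument. ■

## APPENDIX C: PROOF OF LEMMA 5.3

Put
$$u_i^0=3(2nk^2+k),\qquad k=n+1-i.\tag{8}$$
One third of a difference has the form $2n(k^2-l^2)+(k-l)$. Its residue modulo $2n$ determines $k-l$, and then $k+l$ is determined. So the differences are distinct. Also $u_1^0\le9n^3$.

Take $u_i=u_i^0$, $d=1/(6n)$, and $\omega_e=\delta w_e$, where
$$\delta=\frac{d}{2(G+\max_i|\alpha_i|)\sum_ew_e}.$$
Let $c=1$. The last period has length 1. All others have length $9nG$, which makes holding through them unprofitable for the values used below.

The last job is $\pm1$ with equal probabilities. The next-to-last job $Z$ equals $1-2/L_e$ with probability $\omega_eL_e$, and equals 1 otherwise. This is a distribution because $\Omega G<1$, and $Z\in[1/3,1]$.

With two resources $v>v'$, assigning $Z$ at once earns $vZ$ in total. Holding it earns $v(1+Z)/2+v'(Z-1)/2-1$. The expected gain from the option is therefore
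$$E\big((v-v')(1-Z)/2-1\big)^+=\psi(v-v').$$

Construct the earlier jobs backwards. We have $a_{1,2}=EZ$ and $a_{2,2}=0$. Suppose $a_{j,r}=m_r-j\zeta_r$, as holds for $r=2$ with $\zeta_2=EZ$. Let the preceding job be uniform on the points $m_r-(i-\tfrac12)\zeta_r$, for $1\le i\le r+1$. By (1),

$$a_{j,r+1}=m_r-\zeta_r\,\frac{(j-1)^2+(j-\frac12)+(r+1-j)j}{r+1}=m_r-\zeta_r\,\frac{rj+\frac12}{r+1}.$$

Thus the thresholds stay equally spaced, with $\zeta_r=2\zeta_2/r\ge4d$ for $r\le n$. Their midpoint stays at $\zeta_2/2$, and the new job values lie within $\zeta_2$ of it. All values are therefore in $[-3/2,3/2]$.

Each of the first $n-2$ jobs is at least $2d$ from every threshold it faces. By (S), these jobs remove independent, uniformly distributed ranks. The two surviving resources form a uniformly distributed pair. Hence (T1) and (T2) hold with $f_{ij}=1/\binom n2$ and $\eta=\delta/(n(n-1))$. ■

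## APPENDIX D: PROOF OF LEMMA 5.4

*Construction.* With $u_i^0$ as in (8), put

$$q=\frac1{100n^3},\quad D=3000n^6,\quad u_i=\chi_iD+u_i^0,\quad c=\frac{qD}2,\quad d=\frac{q^n}4,\quad\delta=\frac d{2nG}.$$

The differences $L_{ij}$ are distinct modulo $D$. Every edge has $L_e\ge D$. Also $G\le(2+q/3)D$, and hence $qG\le5c$.

Starting from $n$ ranked objects, make $n-2$ independent deletions. Each deletes the first, second, or last remaining object, with probabilities $q$, $\delta$, and $1-q-\delta$. Let $f_{ij}$ be the probability that objects $i<j$ survive. It can be computed by a recursion on their current ranks. It is positive, since one may delete the first object $i-1$ times, the second $j-i-1$ times, and the last $n-j$ times. Let $\nu$ be the distribution on edges with $\nu_e$ proportional to $L_e/f_e$.

A job $Y$ equals 1 with probability $q$, equals $x_e$ with probability $\delta\nu_e$, and equals 0 otherwise. Call jobs of value $x_e$ *probes*. We choose their values so that
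$$E(x_e-Y)^+=c/L_e.\tag{9}$$
To do so, order the edges by decreasing $L_e$ and solve in turn
$$(1-q-\delta)x_e+\delta\sum_{e'\text{ before }e}\nu_{e'}(x_e-x_{e'})=c/L_e.$$
The solutions increase, so they satisfy (9). They have polynomial bit length, as they solve a triangular linear system. Moreover, $c/G\le x_e\le c/((1-q-\delta)D)$. Since $\delta\le q/30$, this yields

$$q/5\le x_e\le3q/5,\qquad(1-q)x_eG\le(2+q/2)c.\tag{10}$$

*Thresholds.* As $Y\in[0,1]$, we may use $a_{0,r}=1$ and $a_{r+1,r}=0$ in (1). Conditioning on $Y=1$ shows that $a_{j,r+1}-a_{j+1,r+1}\ge q(a_{j-1,r}-a_{j,r})$ for $j\ge1$. Conditioning on $Y=0$ shows that $1-a_{1,r+1}\ge q(1-a_{1,r})$. So all consecutive gaps, including those to 0 and 1, are at least $q^r\ge4d$.

For $1\le r\le n$, we have $q\le a_{1,r}\le rEY\le2nq$. Since $a_{2,r+1}\le a_{2,r}+2q\,a_{1,r}$, we also have $a_{2,r}\le4n^2q^2\le q/25$.

Under immediate assignment, therefore, a 1 takes the first rank, a probe takes the second, and a 0 takes the last. Every job value is at least $d$ from each threshold $a_{1,r},\dots,a_{r,r}$. The same bounds hold for the thresholds $a^0_{j,r}$ of the *clean problem*, in which all future probes are replaced by zeros.

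*Extreme jobs are not held.* Consider a queued job of value 1, and any policy. Suppose the policy gives this job resource $v$ at time $s$, and gives the best available resource to another job at time $s'$. Instead, give the job of value 1 the best resource now, and give the other job resource $v$ at time $\max(s,s')$. This needs no knowledge of the future. The reward does not fall, by the rearrangement inequality, and the holding cost does not rise. If the policy gives the job the best resource anyway, just advance that assignment.

The same argument applies to a job of value 0 and the worst resource. Now apply it to the resources left after a decision that holds a 0 or a 1. Both $s$ and $s'$ are then in the future, so that decision is at least $c$ worse than optimal.

*Probes are not held early in the clean problem.* Suppose the queue is one probe $x$, there are $r$ jobs to come, and the resources are $v_1>\dots>v_{r+1}$. Let $\Gamma_r$ be the profit from holding minus the best profit from assigning now. Then $\Gamma_1=(1-q)x(v_1-v_2)-c$. For $r\ge2$,

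$$\begin{aligned}
\Gamma_r={}&-c+q\,(a^0_{1,r-1}-x)(v_2-v_3)\\
&+q\,\Gamma_{r-1}^+(v_2,\dots,v_{r+1})+(1-q)\,\Gamma_{r-1}^+(v_1,\dots,v_r).
\end{aligned}\tag{11}$$

To see this, compare assigning the probe now, to $v_2$, with assigning it one period later. If the next job is 0, the same assignments result. If it is 1, the delayed probe takes $v_3$ and leaves $v_2$ as the best resource, which gives the second term. The last two terms are the option to hold again.

For $r=2$, bound the second term by $2nq^2(v_2-v_3)$, and note that $2nq^2G\le c/10$. The resulting bound is convex in $(v_1-v_2,\,v_2-v_3)$. This point lies in the triangle with vertices $(0,0)$, $(G,0)$, and $(0,G)$. By (10), the values at these vertices are at most

$$-c,\qquad -c+(1-q)(1+q/2)c,\qquad -c+c/10+q(1+q/2)c.$$

Hence $\Gamma_2\le-qc/2$. By (11) and induction, $\Gamma_r\le-9c/10$ for $3\le r\le n$.

*Verification of the tail.* Restoring the future probes raises the value of any current decision by an amount between 0 and $n\delta G=d/2<qc/2$. So, starting from an empty queue, an optimal policy holds no job before the last period.

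In the last period, with resources $v>v'$, holding a probe $x_e$ gains $(v-v')E(x_e-Y)^+-c$. By (9), the expected gain from this option is $\psi(v-v')$, where $\omega_e=\delta\nu_ec/L_e$ on edges and $\omega_e=0$ elsewhere. The product $f_e\omega_e$ is the same for all edges; call it $2\eta$. Also $\Omega G\le\delta G<d$, so (T2) holds. By (S), the first $n-2$ jobs follow the deletion process that defines $f$. This proves (T1).

*The initial queue.* Choice jobs $2,\dots,n$ have values in $[0,5n^2q^2]$. Replacing them and all future probes by zeros lowers the value of any initial decision by an amount between 0 and
$$5n^3q^2G+d/2\le c/4+d/2<c.$$
After the replacement, holding any of them loses at least $c$. So holding any of them is also suboptimal before the replacement. ■

## APPENDIX E: PROOF OF LEMMA 5.5

Simulate an optimal policy, and call each of its assignments a *request*. We divide the requests between a policy that uses only marked jobs and a clairvoyant matching of unmarked jobs to the resources after $K$. The matching earns in expectation at most
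$$\sum_{k>K}\Delta_kS'_{k-K}\le\sum_{k>K}\Delta_kS'_k.$$

The marked policy copies the requests for large jobs. A request for a small job goes to the matching if its resource index exceeds $K$, and is dropped otherwise. The dropped requests are worth at most $\varepsilon p_1\mu$.

Now fix a level $y$, with $A$ unmarked and $B$ marked jobs. The first $A$ requests of this level whose resource indices exceed $K$ go to the matching. It serves them with distinct unmarked jobs of that level at their full value $y$. This classification uses no future information. Before $t_y$ there are at most $A$ requests of level $y$, and from $t_y$ onward $A$ is known.

Number the marked jobs of the level $1,2,\dots$ in order of arrival. Each remaining request *claims* a number, as follows.

- If the requested job is marked and its number is unclaimed, it claims that number.
- Otherwise, it claims the smallest unclaimed number.

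The marked policy assigns the job with the claimed number to the requested resource, either at once or when that job arrives.

The substitute never arrives before the requested job. This is clear if the requested job is unmarked. If its number was claimed earlier, that number was then the smallest unclaimed one, so all smaller numbers are also claimed. Both jobs have discounted value $y$ on arrival, and $\rho$ is nonincreasing. So the substitute, if it exists, earns at least as much as the request.

The $i$th claim is either the requested job's own number or a number at most $i$. Thus all substitutes exist if there are at most $B$ claims. This holds if $A$ requests went to the matching, since there are at most $A+B$ requests in all. Otherwise, every claim concerns one of the first $K$ resources, so there are at most $K$ claims.

A failure therefore requires $A>0$ and $B<K$, and it affects at most $K$ requests. If $A>0$ is possible, then $t_y>1$ and $EB\ge2K$. Chernoff's bound then gives $\Pr(B<K)\le e^{-K/4}$. Over all levels, the expected loss is at most
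$$CKe^{-K/4}p_1\mu/\varepsilon\le K^3e^{-K/4}\,\varepsilon p_1\mu\le\varepsilon p_1\mu,$$
since $K\ge1000$. The lemma follows from (5). ■

## APPENDIX F: PROOF OF LEMMA 5.6

By Markov's inequality, some job is large with probability at most $\varepsilon$. By independence, the expected number of large jobs is at most $-\ln(1-\varepsilon)\le1$. Considering the first large job gives
$$\sum_tE[Y_t;\ t\text{ large}]\le\mu/(1-\varepsilon)\le2\mu.$$
The expected number of marked jobs is at most $C(2K+1)+1\le H/6$. So the probability of $H$ or more marked jobs is at most $(H/6)^H/H!\le2^{-H}$.

*Admission.* Admit a marked job unless $H$ marked jobs precede it, or it is large and another large job precedes it. These events about earlier jobs are independent of its value. Thus deleting the unadmitted jobs from an optimal marked policy loses at most
$$2\varepsilon p_1\mu+2^{-H}p_1\big(2\mu+H\mu/(6\varepsilon)\big)\le3\varepsilon p_1\mu.$$

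*Resources.* When that policy requests resource $j$ for an admitted job, use $j$ if $j\le H$ and it is free. Otherwise use the free resource with the largest index at most $H$. One exists, because at most $H$ jobs are admitted. It is no worse than $j$: if $j\le H$ was taken earlier, it was then the free resource of largest index.

Next, delete assignments to resources of quality below $\varepsilon p_1/H$. Also discard a queued job once its current discounted value falls below $\varepsilon\mu/H$. There are at most $H$ assignments, so each of these two changes loses at most $\varepsilon p_1\mu$ in expectation. By (5), the optimum under all these restrictions is at least $V^{\rm mk}-5\varepsilon U$.

*Computation.* The restricted problem is a Markov decision process whose state consists of:

- the epoch, and the number of marked jobs so far, capped at $H$;
- whether a large job has arrived, and its value if it is still queued;
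- the number of remaining resources of each quality;
- the number of queued medium jobs of each current discounted value.

The qualities are powers of $1+\varepsilon$ in $[\varepsilon p_1/H,\,p_1]$. The discounted values of medium jobs are such powers in $[\varepsilon\mu/H,\,\mu/\varepsilon]$. So there are $O(\varepsilon^{-1}\log H)$ counters, each at most $H$. The other components take polynomially many values.

Assignments can be made one at a time, and all numbers have bit length polynomial in the input size and $1/\varepsilon$. Backward induction therefore solves the restricted problem in the stated time. ■
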